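\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\GPD}{\mathrm{GPD}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Fb}{\overline F}
\newcommand{\Gb}{\overline G}

\begin{document}

\title[The residual coefficient of variation at all thresholds]{The residual coefficient of variation at all thresholds and for every extreme value index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The residual coefficient of variation of a generalized Pareto sample is known to have a Gaussian limit at fixed thresholds when the extreme value index $\xi$ is below $1/4$. We prove a Gaussian approximation, with a rate, that covers every real $\xi$ after a transformation estimated from the sample. It holds at all thresholds at once, and the sample need only be approximately generalized Pareto. We also obtain a goodness-of-fit test that uses every threshold and has guaranteed level for all sample sizes and all $\xi$. Its limit law is the same for every $\xi$ except $-1/2$.
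\end{abstract}

\maketitle

\section{Introduction}

If a distribution belongs to the maximum domain of attraction $D(H_\xi)$ of an extreme value law, its excesses over a high threshold are close to a generalized Pareto distribution $\GPD(\xi,\psi)$, with tail function
\[
\Gb(x)=(1+\xi x/\psi)_+^{-1/\xi},\qquad x\ge0 .
\]
Here $\psi>0$, and $\xi=0$ gives the exponential law. For $\xi<1/2$, the excess of a GPD over any threshold has coefficient of variation (CV)
\[
c_\xi=(1-2\xi)^{-1/2}.
\]

Let $x_1>\dots>x_n>0$ be an iid sample from a continuous distribution, in decreasing order. Put $x_{n+1}=0$, and let $n(t)$ be the number of observations above $t$. The \emph{CV-plot} shows the empirical CV, $cv(t)$, of the excesses $x_j-t$, $j\le n(t)$. We compute variances with divisor $n(t)$.

Castillo, Daoudi and Lockhart \cite{CDL} introduced this plot and found its finite-dimensional limits for exponential samples. Castillo and Padilla \cite{CP} extended the result: for a $\GPD(\xi,\psi)$ sample with $\xi<1/4$, the process $\sqrt n(cv(t)-c_\xi)$ has a centred Gaussian limit. The recent review \cite{BD} reports the result in this form. For heavier tails, where the CV has a different limit theory \cite{ALT}, they proposed to transform the sample first. Their transformation depends on $\xi/\psi$, which must be estimated, and their theorem does not cover this step. Nor does it cover thresholds that grow with $n$, or samples that are only approximately GPD.

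There is related work on estimators of $\xi$. The moment estimator \cite{DEH} uses the CV of logarithmic excesses with a fixed origin; see \cite{RS} for a functional limit and \cite{MH} for an estimated shift. Drees \cite{Drees} treats smooth functionals of the tail quantile process. These results concern numbers of exceedances of a single order of magnitude. The usual GPD tests for threshold selection are calibrated by asymptotics or by a bootstrap, and both depend on $\xi$; see \cite{BYZ,BD}.

Section~\ref{s:trans} describes the transformations. Section~\ref{s:main} contains the main result, Theorem~\ref{t:main}, which removes the restrictions of the theorem of \cite{CP} listed above. Section~\ref{s:test} derives simultaneous bands and the test. Section~\ref{s:ex} shows that, for the parameters fitted to the Danish fire losses, estimating the transformation raises the asymptotic variance by $40\%$.

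\section{Transformations of the tail}\label{s:trans}

Write $g_a(s)=(e^{as}-1)/a$, with $g_0(s)=s$, and put $\theta_0=\xi/\psi$. We use the Box--Cox transformations
\[
T_{\theta,\lambda}(x)=\int_0^x(1+\theta v)^{\lambda-1}\,dv,\qquad 1+\theta x>0 .
\]
A $\GPD(\xi,\psi)$ variable can be written $X=\psi g_\xi(E)$ with $E$ standard exponential. Then $T_{\theta_0,\lambda}(X)=\psi g_{\lambda\xi}(E)$ is $\GPD(\lambda\xi,\psi)$. The choice $\lambda=1$ is the identity. The choice $\lambda=-1$ is, up to scale, the transformation of \cite{CP}. The choice $\lambda=0$ is the classical reduction to the exponential law, and it is available for every $\xi$.

For $\theta>-1/x_1$ and $n(t)\ge2$, let $cv_\lambda(t;\theta)$ be the CV of the numbers
\[
T_{\theta,\lambda}(x_j)-T_{\theta,\lambda}(t),\qquad j\le n(t).
\]
Thus $cv_1(t;\theta)=cv(t)$. The following lemma is an instance of the star-order argument of \cite{MOP}, which was applied to the GPD in \cite{AKP}.

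\begin{lem}\label{l:mono}
The function $\theta\mapsto cv_0(t;\theta)$ is continuous and strictly decreasing. For $n\ge3$, the equation $cv_0(0;\theta)=1$ has exactly one root.
\end{lem}

\begin{proof}
Let $\theta<\theta'$. Since $(1+\theta x)/(1+\theta'x)$ is strictly decreasing, $T_{\theta',0}$ is a strictly concave function of $T_{\theta,0}$. Let $p_j$ and $p_j'$ be the two sets of transformed excesses, each scaled to have sum one. Then $p_j'/p_j$ increases strictly with $j$, so $p_j'-p_j$ changes sign once, from negative to positive. As $p_j'+p_j$ decreases strictly, $\sum(p_j'-p_j)(p_j'+p_j)<0$. This proves monotonicity, because $1+cv^2=n(t)\sum p_j^2$. Finally, $cv_0(0;\theta)$ tends to $\sqrt{n-1}$ as $\theta\downarrow-1/x_1$ and to $0$ as $\theta\to\infty$.
\end{proof}

We measure the departure of a continuous distribution $F$ on $(0,\infty)$ from $\GPD(\xi,\psi)$ by
\[
\Delta(F;\xi,\psi)=\sup_{x\ge0:\ \Fb(x)>0}\Fb(x)^{1/2}\,\bigl|\log\Fb(x)-\log\Gb(x)\bigr| .
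\]
For the excess distribution $F_u$ over a high threshold $u$, this quantity is small in every domain of attraction.

\begin{lem}\label{l:mda}
Let $F\in D(H_\xi)$ be continuous, with right endpoint $x_+$. There is a function $\psi(u)$ such that $\Delta(F_u;\xi,\psi(u))\to0$ as $u\uparrow x_+$.
\end{lem}

\begin{proof}
We use the characterizations in \cite[Section 3.3]{EKM}. If $\xi>0$, then $\Fb$ is regularly varying with index $-1/\xi$, and we take $\psi(u)=\xi u$. If $\xi<0$, then $\Fb(x_+-1/x)$ is regularly varying with index $1/\xi$, and we take $\psi(u)=|\xi|(x_+-u)$. In both cases Potter's bounds give, uniformly,
\[
|\log\Fb_u-\log\Gb|\le o(1)(1+|\log\Fb_u|),
\]
which suffices.

If $\xi=0$, then $\Fb(x)=c(x)\exp(-\int^xdy/\psi(y))$, where $c(x)$ has a positive limit and $\psi$ is absolutely continuous with $\psi'\to0$. Put $b=\int_u^xdy/\psi(y)$ and $\gamma=\sup_{y\ge u}|\psi'(y)|$. Then $-\log\Fb_u(x-u)=b+o(1)$ uniformly. Since $dx/db=\psi$ and $d\log\psi/db=\psi'$, the number $(x-u)/\psi(u)$ lies between $g_{-\gamma}(b)$ and $g_\gamma(b)$. It therefore differs from $b$ by at most $\gamma b^2e^{\gamma b}$, and $\sup_b\gamma b^2e^{(\gamma-1/2)b}\to0$.
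\end{proof}

\section{Gaussian approximation of the CV-plot}\label{s:main}

For $\eta<1/4$ and $0<u\le1$, put
\[
q(u)=g_\eta(-\log u),\qquad V(u)=(1-\eta)q(u)-1,\qquad
\phi_\eta=\frac{V^2}{2c_\eta}-c_\eta V-\frac{c_\eta}2 .
\]
Since $\int_0^1V=0$ and $\int_0^1V^2=c_\eta^2$, we have $\int_0^1\phi_\eta=0$. The function $\phi_\eta$ is the influence function of the CV, and
\[
\sigma_\eta^2=\int_0^1\phi_\eta^2=\frac{(1-\eta)^2(6\eta^2-\eta+1)}{(1-2\eta)^2(1-3\eta)(1-4\eta)}
\]
is the variance given in \cite{CP}. For a standard Brownian motion $W$, define the continuous Gaussian process
\begin{equation}\label{e:B}
B_\eta(x)=\int_0^x\phi_\eta(v/x)\,dW(v)=-\int_0^1\phi_\eta'(u)\{W(xu)-uW(x)\}\,du,\qquad x>0 .
\end{equation}
The process $B_0$ is a Brownian motion. Indeed, $\phi_0(e^{-s})=s^2/2-2s+1$ is the second Laguerre polynomial, so $\int_0^1\phi_0(u)\phi_0(au)\,du=1$ for all $a>0$.

Given $\xi$ and $\lambda$ with $\eta=\lambda\xi<1/4$, let $\eta_+=\max(\eta,0)$ and
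\begin{align*}
\kappa&=\frac{(\lambda-1)(1-\eta)c_\eta}{(1-\eta+\xi)(1-2\eta+\xi)},&\beta&=1,&&\text{if }\xi\ge-1/2,\\
\kappa&=0,&\beta&=\min(1,-\xi),&&\text{if }\xi<-1/2 .
\end{align*}
Put $\nu_0=\min(1-2\eta_+,\beta)$, and note that $\nu_0>1/2$.

\begin{thm}\label{t:main}
Let $\xi,\lambda\in\mathbb R$ with $\eta=\lambda\xi<1/4$, and let $1/2<\nu<\nu_0$ and $L\ge1$. Suppose that the sample of size $n$ comes from a continuous distribution $F$ on $(0,\infty)$ with
\[
\varepsilon=\sqrt n\,\Delta(F;\xi,\psi)\le1 ,
\]
where $F$ and $\psi$ may depend on $n$. The ordered samples and $W$ can be defined on one probability space, in a way that does not depend on $\lambda$, so that
\begin{equation}\label{e:main}
\left|cv_\lambda(t;\theta)-c_\eta-\frac{B_\eta(k)}k-\kappa\,\frac{\psi(\theta-\theta_0)}{1+\theta_0t}\right|
\le C\left(\frac{D^{12}}{k^{\nu}}+\frac{\varepsilon}{\sqrt k}\right),
\end{equation}
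where $k=n(t)$ and $D=1+\psi\sqrt n|\theta-\theta_0|$. A single almost surely finite random variable $C$ serves for all $n$, all $t\ge0$ with $k\ge2$, and all $\theta$ with
\begin{equation}\label{e:L}
L^{-1}\le\frac{1+\theta x_1}{1+\theta_0x_1}\le L .
\end{equation}
\end{thm}

Since the bound is uniform in $\theta$, we may replace $\theta$ by an estimate computed from the same sample. When $\lambda=0$ there is no restriction on $\xi$. The term in $\kappa$ is analogous to the one found by Durbin \cite{Durbin} for empirical processes with estimated parameters.

\begin{proof}
The constants in $O(\cdot)$ may be random, but they do not depend on $n,F,\psi,t,\theta$ or $j$. The symbol $\Ot(\cdot)$ also allows a fixed power of $\log 2k$.

\emph{Step 1: order statistics.}
Let $\Gamma_j$ be the partial sums of iid standard exponential variables. By \cite{KMT}, $W$ can be chosen so that $\Gamma_j=j-W(j)+O(\log2j)$ almost surely. We also use three standard almost sure bounds: $|\log(\Gamma_j/j)|=O(1)$; $W(v)=O(\sqrt v(1+|\log v|))$ for $v>0$; and the oscillation of $W$ on $[j,j+1]$ is $O(\log2j)$.

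Let $x_j$ be the quantile of $F$ with $\Fb(x_j)=\Gamma_j/\Gamma_{n+1}$. Put $h=-\log\Gb$, so that $x=\psi g_\xi(h(x))$ and $1+\theta_0x=e^{\xi h(x)}$. The definition of $\Delta$ gives
\begin{equation}\label{e:h}
h(x_j)=\log(\Gamma_{n+1}/\Gamma_j)+O(\varepsilon j^{-1/2}).
\end{equation}
In the same way $h(t)=\log(\Gamma_{n+1}/\Gamma_*)+O(\varepsilon k^{-1/2})$, where $\Gamma_*=\Gamma_{n+1}\Fb(t)$ lies in $[\Gamma_k,\Gamma_{k+1}]$. In particular $h(t)=\log(n/k)+O(1)$. For $j\le k$, let $e_j=h(x_j)-h(t)$ and $s_j=\log(k/j)$. Then $e_j=s_j+O(1)$, and more precisely
\begin{equation}\label{e:e}
e_j=s_j+\frac{W(j)}j-\frac{W(k)}k+O(\varepsilon j^{-1/2})+\Ot(1/j).
\end{equation}

\emph{Step 2: the transformed excesses.}
The function
\begin{equation}\label{e:r}
r(x)=\frac{1+\theta x}{1+\theta_0x}=1+\psi(\theta-\theta_0)\,g_{-\xi}(h(x))
\end{equation}
is monotone on $[0,x_1]$, with $r(0)=1$. Put
\[
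\delta_0=\frac{\psi(\theta-\theta_0)}{1+\theta_0t},\qquad \delta=\frac{\delta_0}{r(t)} .
\]
If $t\le x\le x_1$ and $s=h(x)-h(t)$, then $r(x)/r(t)=1+\delta g_{-\xi}(s)$. By \eqref{e:L} this ratio lies in $[1/L,L]$. Changing variables from $x$ to $s$ shows that the transformed excesses are a common positive multiple of
\[
y_j=\int_0^{e_j}e^{\eta s}\{1+\delta g_{-\xi}(s)\}^{\lambda-1}\,ds .
\]

Suppose that $\xi\ge-1/2$. Then $e^{-\xi s}\le e^{s/2}$ and $g_{-\xi}(s)\le2e^{s/2}$ for $s\ge0$. Hence $\delta_0$ and $r(t)-1$ are $O(Dk^{-1/2})$, and $\delta-\delta_0=O(D^2/k)$. Taylor's formula on $[1/L,L]$ gives
\[
\{1+\delta g_{-\xi}(s)\}^{\lambda-1}=1+(\lambda-1)\delta_0g_{-\xi}(s)+O(D^2/j),\qquad 0\le s\le e_j .
\]
In this case put $\ell(s)=(\lambda-1)\int_0^se^{\eta v}g_{-\xi}(v)\,dv$.

Suppose that $\xi<-1/2$. Then $|\delta|g_{-\xi}(e_1)\le L$, and $g_{-\xi}(s)\le e^{\xi(e_1-s)}g_{-\xi}(e_1)$ for $s\le e_1$. Since $e_1-e_j=\log j+O(1)$,
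\[
\{1+\delta g_{-\xi}(s)\}^{\lambda-1}=1+O(j^{\xi}),\qquad 0\le s\le e_j .
\]
In this case put $\ell=0$.

In both cases define $w_j=(k/j)^{\eta_+}$ and
\[
P(u)=u^{-\eta}\left(\frac{W(ku)}{ku}-\frac{W(k)}k\right)+\delta_0\,\ell(-\log u).
\]
Uniformly in $0<u\le1$,
\begin{equation}\label{e:qP}
q(u)\le u^{-\eta_+}|\log u|,\qquad |P(u)|\le\Ot(D)\,u^{-\eta_+}(ku)^{-1/2}(1+|\log u|).
\end{equation}
We have shown that $y_j=g_\eta(e_j)+\delta_0\ell(e_j)+\Ot(D^2w_jj^{-\beta})$. Between $s_j$ and $e_j$ we have $g_\eta''=O(w_j)$ and $\delta_0\ell'=O(Dw_jj^{-1/2})$. Also $e_j-s_j=\Ot(j^{-1/2})$. So \eqref{e:e} yields
\[
y_j=q(j/k)+P(j/k)+O(\varepsilon w_jj^{-1/2})+\Ot(D^2w_jj^{-\beta}).
\]
By \eqref{e:qP} it follows that, for $p=1,2$,
\begin{equation}\label{e:yp}
y_j^p=(q^p+pq^{p-1}P)(j/k)+O\bigl(\varepsilon w_j^2(1+s_j)j^{-1/2}\bigr)+\Ot(D^4w_j^2j^{-\beta}).
\end{equation}

\emph{Step 3: the two moments.}
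Average \eqref{e:yp} over $j\le k$. Because $2\eta_+<1/2$, the two errors average to $O(\varepsilon k^{-1/2})$ and $\Ot(D^4k^{-\nu_0})$.

On $[j/k,(j+1)/k]$, for $1\le j<k$, the oscillation of $q$ is $O(w_j/j)$ and that of $P$ is $\Ot(Dw_j/j)$. The oscillation of $q^p+pq^{p-1}P$ is therefore $\Ot(Dw_j^2/j)$. This function vanishes at $u=1$, and by \eqref{e:qP} its integral over $(0,1/k)$ is $\Ot(Dk^{2\eta_+-1})$. We may thus replace the sum by an integral:
\begin{equation}\label{e:mom}
\frac1k\sum_{j=1}^ky_j^p=\int_0^1q^p+p\int_0^1q^{p-1}P+O(\varepsilon k^{-1/2})+\Ot(D^4k^{-\nu_0}).
\end{equation}
Here $\int q=\mu=1/(1-\eta)$ and $\int q^2=\mu^2(1+c_\eta^2)$. By \eqref{e:qP}, the two empirical moments differ from these values by $\Ot(D^4k^{-1/2})$.

The map $(m_1,m_2)\mapsto(m_2/m_1^2-1)^{1/2}$ has bounded second derivatives in a fixed neighbourhood of $(\int q,\int q^2)$. If the empirical moments lie in this neighbourhood, then
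\begin{equation}\label{e:lin}
cv_\lambda(t;\theta)-c_\eta=\int_0^1fP+O(\varepsilon k^{-1/2})+\Ot(D^{12}k^{-\nu_0}),\qquad f=\frac{V-c_\eta^2}{c_\eta\mu}.
\end{equation}
If they do not, then $\sqrt k=\Ot(D^4)$. The CV of $k$ positive numbers is at most $\sqrt k$, so
\[
cv_\lambda(t;\theta)-c_\eta-\int_0^1 fP=\Ot(D^4)=\Ot(D^{12}/k).
\]
Thus \eqref{e:lin} holds in every case.

\emph{Step 4: the linear term.}
Since $\phi_\eta'(u)=-f(u)u^{-\eta-1}$, formula \eqref{e:B} shows that the Brownian part of $\int fP$ is $B_\eta(k)/k$. The other part is present only for $\xi\ge-1/2$. Direct integration gives
\[
\int_0^{e^{-s}}f(u)\,du=\frac{e^{-s}(g_\eta(s)-c_\eta^2)}{c_\eta\mu},\qquad
\int_0^\infty e^{-bs}g_{-\xi}(s)\,ds=\frac1{b(b+\xi)}
\]
for $b>\max(0,-\xi)$. By Fubini's theorem, with $\eta=0$ obtained by continuity,
\begin{align*}
\int_0^1f(u)\ell(-\log u)\,du
&=\frac{\lambda-1}{c_\eta\mu}\int_0^\infty e^{-(1-\eta)s}g_{-\xi}(s)\{g_\eta(s)-c_\eta^2\}\,ds\\
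&=\frac{\lambda-1}{c_\eta\mu}\cdot\frac{c_\eta^2}{(1-\eta+\xi)(1-2\eta+\xi)}=\kappa .
\end{align*}
The logarithmic factors in \eqref{e:lin} are absorbed by $k^{\nu_0-\nu}$, and \eqref{e:main} follows.
\end{proof}

We next give one estimator of $\theta_0$ that works for all $\xi$. Let
\[
\tilde\xi=\log_2\bigl(x_{\lceil n/4\rceil}/x_{\lceil n/2\rceil}-1\bigr),
\]
an estimator of the type introduced in \cite{P75}, and let $N=\lfloor\log_4n\rfloor$. Define
\[
\hat\theta=\begin{cases}
\text{the root of }cv_0(0;\theta)=1,&\tilde\xi>-\frac12+n^{-1/4},\\[2pt]
-N\big/\sum_{i=0}^{N-1}(2x_{4^i}-x_{4^{i+1}}),&|\tilde\xi+\frac12|\le n^{-1/4},\\[2pt]
-1/(2x_1-x_2),&\tilde\xi<-\frac12-n^{-1/4}.
\end{cases}
\]
The first line is a moment equation in the spirit of \cite{Zhang}. The third uses the endpoint estimator of \cite{RW}, and the second averages similar estimators, as in \cite{CM}. The proof below shows that $\hat\theta>-1/x_1$ with probability tending to one. By scale equivariance we may take $\psi=1$.

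\begin{cor}\label{c:fclt}
Let $\xi\in\mathbb R$, $\eta=\lambda\xi<1/4$ and $\Gb(t_0)>0$, and suppose that $\sqrt n\,\Delta(F;\xi,1)\to0$. In the uniform topology on $[0,t_0]$, with $u=\Gb(t)$,
\[
\sqrt n\,\{cv_\lambda(t;\hat\theta)-c_\eta\}\ \overset d\longrightarrow\
\frac{B_\eta(u)}u+1_{\{\xi>-1/2\}}\,\kappa(1+\xi)^2u^\xi B_0(1).
\]
For $\lambda=0$ and $s\le t$, the covariance of the limit is
\[
\frac1{\Gb(s)}-1_{\{\xi>-1/2\}}\bigl\{\Gb(s)^\xi+\Gb(t)^\xi-\Gb(s)^\xi\Gb(t)^\xi\bigr\}.
\]
\end{cor}

\begin{proof}
By \eqref{e:h}, $\tilde\xi=\xi+O_P(n^{-1/2})$. With probability tending to one, the first, second or third line is therefore used according as $\xi$ is above, equal to or below $-1/2$.

Let $\xi>-1/2$. By \eqref{e:r}, $r(x_1)\to1$ uniformly over $|\theta-\theta_0|\le n^{-1/2}\log n$. Theorem~\ref{t:main} gives, uniformly for bounded $A$,
\[
\sqrt n\{cv_0(0;\theta_0+A/\sqrt n)-1\}=B_0(n)/\sqrt n-A/(1+\xi)^2+o_P(1).
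\]
By Lemma~\ref{l:mono}, $\sqrt n(\hat\theta-\theta_0)=(1+\xi)^2B_0(n)/\sqrt n+o_P(1)$.

For $\xi<0$, put $x_+=-1/\theta_0$, so that $x_+-x_j=x_+e^{\xi h(x_j)}$. If $\xi<-1/2$, then \eqref{e:h} gives $\hat\theta-\theta_0=O_P(n^\xi)$. At $\theta=\hat\theta$ it also gives $r(x_1)\to(\Gamma_2/\Gamma_1)^{-\xi}-1\in(0,\infty)$.

If $\xi=-1/2$, then \eqref{e:h} gives
\[
2x_j-x_{4j}-x_+=\frac{x_+}{\sqrt{\Gamma_{n+1}}}\left\{\frac{W(j)}{\sqrt j}-\frac{W(4j)}{4\sqrt j}+O(j^{-1/3}+\varepsilon)\right\}.
\]
The standard normal variables $W(4^i)/2^i$ have correlations $2^{-|i-i'|}$. Averaging gives $\sqrt n(\hat\theta-\theta_0)=O_P(N^{-1/2}+\varepsilon)$, and then $r(x_1)\to1$ in probability by \eqref{e:r}.

In all three cases $D$ and $\log r(x_1)$ are $O_P(1)$ at $\theta=\hat\theta$, so \eqref{e:main} applies. Moreover $n(t)/n\to\Gb(t)$ uniformly, and $1/(1+\theta_0t)=\Gb(t)^\xi$. The pair $n^{-1/2}(B_\eta(n\,\cdot),B_0(n))$ has the law of $(B_\eta,B_0(1))$, and $B_\eta$ is continuous. This proves the convergence. For $\lambda=0$ and $\xi>-1/2$ we have $\kappa(1+\xi)^2=-1$, which gives the covariance.
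\end{proof}

The case $\lambda=1$, $\Delta=0$ is the theorem of \cite{CP}, here with convergence in the uniform topology. Now take $\lambda=0$ and any continuous $F\in D(H_\xi)$. Conditionally on their number $n$, the excesses over $u$ are iid from $F_u$. The corollary applies to them whenever $n\to\infty$ and $\sqrt n\,\Delta(F_u;\xi,\psi(u))\to0$. By Lemma~\ref{l:mda}, this condition of negligible bias can be met for every such $F$.

\section{Tests based on all thresholds}\label{s:test}

In this section $Y_1$ and $Y_2$ are independent, each with distribution function $\exp(-e^{-y})$, and
\[
a_n=(2\log\log n)^{1/2},\qquad b_n=2\log\log n+\tfrac12\log\log\log n-\tfrac12\log4\pi
\]
are the constants of Darling and Erd\H os \cite{DE}. Their theorem has been used to calibrate rules based on the Hill estimator \cite{BT}. Put
\[
d_\eta=\log\frac{(1-\eta)^2c_\eta^2}{\sigma_\eta^2},\qquad
I_n=\bigl\{k:\ e^{\sqrt{\log n}}\le k\le ne^{-\sqrt{\log n}}\bigr\},
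\]
and note that $d_0=0$.

We use the following result; see \cite{P69} and \cite[Theorem A1]{BR}. Let $U$ be a continuous, centred, stationary Gaussian process with unit variance. Suppose that its correlation decays exponentially and equals $1-A|\tau|+o(|\tau|)$ near $0$, with $A>0$. Then, as $T\to\infty$, the two variables
\begin{equation}\label{e:BR}
\sqrt{2\log T}\max_{[0,T]}(\pm U)-2\log T-\tfrac12\log\log T+\tfrac12\log4\pi-\log2A
\end{equation}
converge jointly in distribution to $(Y_1,Y_2)$.

\begin{lem}\label{l:gauss}
Let $U_k=B_\eta(k)/(\sigma_\eta\sqrt k)$. The two variables $a_n\max_{I_n}(\pm U_k)-b_n-d_\eta$ converge jointly in distribution to $(Y_1,Y_2)$, and
\[
\max_{k\le n,\ k\notin I_n}|U_k|\le(2^{-1/2}+o_P(1))\,a_n .
\]
\end{lem}

\begin{proof}
The process $U(\tau)=e^{-\tau/2}B_\eta(e^\tau)/\sigma_\eta$ is stationary, with correlation
\[
\rho(\tau)=\sigma_\eta^{-2}e^{-\tau/2}\int_0^1\phi_\eta(u)\phi_\eta(ue^{-\tau})\,du,\qquad\tau\ge0 .
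\]
Since $q(ue^{-\tau})=g_\eta(\tau)+e^{\eta\tau}q(u)$ and $\eta<1/4$, the function $\rho$ is smooth on $[0,\infty)$ and decays exponentially. Integration by parts gives $\rho'(0)=-\phi_\eta(1)^2/(2\sigma_\eta^2)$, and $\phi_\eta(1)=(1-\eta)c_\eta$. Thus $\log2A=d_\eta$.

Increments of $U$ have variance at most a constant times their length. By Gaussian chaining and the Borel--Cantelli lemma, the oscillation of $U$ on $[\log k,\log(k+1)]$ is $O(k^{-1/3})$ almost surely. For the first claim apply \eqref{e:BR} with $T=\log n-2\sqrt{\log n}$. For the second apply it to two intervals of length $\sqrt{\log n}$.
\end{proof}

\subsection{Known extreme value index}

Theorem~\ref{t:main} turns the pointwise error limits of the CV-plot into a band for the entire plot. Estimating the transformation does not affect this band asymptotically.

\begin{cor}\label{c:band}
For a $\GPD(\xi,\psi)$ sample and $\eta=\lambda\xi<1/4$,
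\[
\frac{a_n}{\sigma_\eta}\max_{2\le k\le n}\sqrt k\,\bigl|cv_\lambda(x_{k+1};\hat\theta)-c_\eta\bigr|-b_n-d_\eta\ \overset d\longrightarrow\ \max(Y_1,Y_2).
\]
The same holds with $\theta_0$ in place of $\hat\theta$.
\end{cor}

\begin{proof}
Multiply \eqref{e:main} by $\sqrt k$. By the proof of Corollary~\ref{c:fclt}, the term in $\kappa$ becomes $O_P((k/n)^{\xi+1/2})$ if $\xi>-1/2$ and $O_P((\log n)^{-1/2})$ if $\xi=-1/2$, uniformly in $k$. It vanishes if $\xi<-1/2$ or $\theta=\theta_0$. This term and the remainder are thus $o_P(1/a_n)$ on $I_n$ and $O_P(1)$ outside $I_n$. Apply Lemma~\ref{l:gauss}.
\end{proof}

\subsection{Unknown extreme value index}

To test whether the sample comes from some GPD, we ask whether one value of $\theta$ brings the entire transformed plot close to $1$. Define
\[
Z_k(\theta)=\sqrt k\,\{cv_0(x_{k+1};\theta)-1\},\qquad
S_n=\inf_{\theta>-1/x_1}\ \max_{2\le k\le n}|Z_k(\theta)| .
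\]
For a GPD sample, $S_n^0=\max_k|Z_k(\theta_0)|$ has the law of $\max_k\sqrt k|cv(x_{k+1})-1|$ in a standard exponential sample. Its $(1-\alpha)$-quantile $z_n$ depends only on $n$ and $\alpha\in(0,1)$. It is best computed by simulation, since limits of Darling--Erd\H os type are approached slowly. The test rejects when $S_n>z_n$.

Minimizing a pivot over a nuisance parameter is a standard way to obtain a conservative test. The next theorem shows that here no level is lost in the limit, except at one value of $\xi$.

\begin{thm}\label{t:test}
For every $n\ge2$ and every $\GPD(\xi,\psi)$, we have $\Pr(S_n>z_n)\le\alpha$. Moreover,
\[
a_nS_n-b_n\ \overset d\longrightarrow\
\begin{cases}\max(Y_1,Y_2),&\xi\ne-1/2,\\ (Y_1+Y_2)/2,&\xi=-1/2.\end{cases}
\]
In particular $\Pr(S_n>z_n)\to\alpha$ for every $\xi\ne-1/2$.
\end{thm}

\begin{proof}
The first claim follows from $S_n\le S_n^0$. Take $\psi=1$ and let $R^\pm=\max_{I_n}(\pm Z_k(\theta_0))$. By Theorem~\ref{t:main} and Lemma~\ref{l:gauss}, the pair $a_nR^\pm-b_n$ converges in distribution to $(Y_1,Y_2)$. Also $S_n^0=\max(R^+,R^-)<2a_n$ with probability tending to one.

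For $\xi\ne-1/2$, we shall find $\theta^-<\theta_0<\theta^+$ and an index $m$ such that, with probability tending to one,
\begin{equation}\label{e:out}
Z_m(\theta^-)>2a_n,\qquad Z_m(\theta^+)<-2a_n,
\end{equation}
and such that
\begin{equation}\label{e:in}
\max_{k\in I_n}|Z_k(\theta^\pm)-Z_k(\theta_0)|=o_P(1/a_n).
\end{equation}
By Lemma~\ref{l:mono}, \eqref{e:out} restricts the infimum to $[\theta^-,\theta^+]$, and \eqref{e:in} extends to that whole interval. It follows that $S_n=S_n^0+o_P(1/a_n)$, as required.

\emph{Case $\xi>-1/2$.}
Take $m=n$ and $\theta^\pm=\theta_0\pm n^{-1/2}\log n$. By \eqref{e:r}, condition \eqref{e:L} holds with $L=2$ for large $n$. Since $1/(1+\theta_0x_{k+1})=(\Gamma_{k+1}/\Gamma_{n+1})^\xi$, Theorem~\ref{t:main} gives
\[
Z_k(\theta^\pm)-Z_k(\theta_0)=\mp\frac{\log n}{(1+\xi)^2}\sqrt{\frac kn}\left(\frac{\Gamma_{k+1}}{\Gamma_{n+1}}\right)^{\xi}+O\bigl(k^{1/2-\nu}\log^{12}n\bigr).
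\]
This implies both \eqref{e:out} and \eqref{e:in}.

\emph{Case $\xi<-1/2$.}
Let $\omega=-\xi$ and $m=\lceil\log n\rceil$. Parametrize the negative admissible values of $\theta$, increasingly, by
\[
\theta=\theta_0/(1+d\,\Gamma_{n+1}^{-\omega}),\qquad d>-\Gamma_1^\omega .
\]
The values $T_{\theta,0}(x_j)$, $j\le n+1$, are an increasing affine image of $y_j(d)=-\log(\Gamma_j^\omega+d)$. Let $\theta^\pm$ correspond to
\[
d^+=m^{2\omega},\qquad d^-=e^{-m}-\Gamma_1^\omega ,
\]
and take $n$ so large that $d^-<0$. By \eqref{e:mom}, the first two moments of the excesses $y_j(0)-y_{k+1}(0)$, $j\le k$, tend to $\omega$ and $2\omega^2$ as $k\to\infty$.

Since $\Gamma_{m+1}^\omega/d^+\to0$, uniformly in $j\le m$ we have
\[
y_j(d^+)-y_{m+1}(d^+)=(1+o(1))(\Gamma_{m+1}^\omega-\Gamma_j^\omega)/d^+ .
\]
The numbers $\Gamma_{m+1}^\omega-\Gamma_j^\omega$ are proportional to the untransformed excesses. By Theorem~\ref{t:main} with $\lambda=1$, it follows that $cv_0(x_{m+1};\theta^+)\to c_\xi<1$.

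Next, $y_1(d^-)=m$ and $y_j(d^-)-y_j(0)=O(j^{-\omega})$ for $j\ge2$. The excesses over $y_{m+1}(d^-)$ therefore have bounded mean, while for large $n$ their mean square is at least $m$. Hence $cv_0(x_{m+1};\theta^-)\to\infty$. As $\sqrt m/a_n\to\infty$, we obtain \eqref{e:out}.

For both signs and all $j$, we have $y_j(d^\pm)-y_j(0)=O(m^{2\omega}j^{-\omega})$. Also $y_j(0)-y_{k+1}(0)=O(\log2k)$ for $j\le k$. So passing from $0$ to $d^\pm$ changes the first two moments of the $k$ excesses by
\[
O\Bigl(m^{4\omega}\,\frac{\log2k}k\sum_{j\le k}j^{-\omega}\Bigr)=O(m^{4\omega}k^{-1/2-\gamma})
\]
for some $\gamma>0$, because $\omega>1/2$. This proves \eqref{e:in}.

\emph{Case $\xi=-1/2$.}
Put $v=-4\sqrt n(\theta-\theta_0)$. For $|v|\le a_n^{-1/2}$, formula \eqref{e:r} gives $r(x_1)\to1$ uniformly. Here $\kappa=-4$, so Theorem~\ref{t:main} gives, uniformly in these $v$ and in $2\le k\le n$,
\[
Z_k(\theta)-Z_k(\theta_0)=v\left(\frac{k\,\Gamma_{n+1}}{n\,\Gamma_{k+1}}\right)^{1/2}+O(k^{-1/3})=v+O(k^{-1/3}).
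\]
Thus a change in $\theta$ translates the whole standardized plot. By Lemma~\ref{l:gauss} the indices outside $I_n$ may be ignored, and
\[
\max_k|Z_k(\theta)|=\max(R^++v,\,R^--v)+o_P(1/a_n).
\]
The main term is least at $v=(R^--R^+)/2=O_P(1/a_n)$, where it equals $(R^++R^-)/2$. For $|v|>a_n^{-1/2}$, Lemma~\ref{l:mono} bounds $\max_k|Z_k(\theta)|$ below by
\[
\min(R^+,R^-)+a_n^{-1/2}-o_P(1/a_n),
\]
which is larger with probability tending to one. Hence $S_n=(R^++R^-)/2+o_P(1/a_n)$.
\end{proof}

The test is consistent against every continuous alternative, with no moment condition. This follows from a deterministic bound on the empirical distribution function $F_n$.

\begin{thm}\label{t:power}
There is an absolute constant $C_0$ with the following property. If $z\ge1$ and $S_n<z$, then some GPD distribution function $G$ satisfies $\sup_x|F_n(x)-G(x)|\le C_0z/\sqrt n$.

Consequently, the power of the test tends to one uniformly over the continuous distributions on $(0,\infty)$ whose Kolmogorov distance from the GPD family is at least $3C_0(\log\log n/n)^{1/2}$.
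\end{thm}

\begin{proof}
In this proof the constants in $O(\cdot)$ are absolute. Let $k_0=\lceil4z^2\rceil$. We may assume that $n\ge k_0$, since otherwise the bound is trivial. Choose $\theta$ with $\max_k|Z_k(\theta)|\le z$, and put $y_j=T_{\theta,0}(x_j)$. Let $\bar y_k$ and $v_k$ be the mean and variance of $y_1,\dots,y_k$. Put $M_k=\bar y_k-y_{k+1}$ and $\chi_k=\sqrt{v_k}/M_k$. For $k\ge k_0$ we have $|\chi_k-1|\le z/\sqrt k\le1/2$.

The updating formula $(k+1)v_{k+1}=kv_k+kM_k^2/(k+1)$ gives
\[
\log\frac{v_{k+1}}{v_k}=\log\frac k{k+1}+\log\Bigl(1+\frac1{(k+1)\chi_k^2}\Bigr)=O(zk^{-3/2}),\qquad k_0\le k<n .
\]
Summing, we obtain $M_k/M_n=1+O(z/\sqrt k)$ for $k_0\le k\le n$. Since $\bar y_j-\bar y_{j+1}=M_j/(j+1)$ and $\bar y_n=M_n$,
\[
y_{k+1}=\sum_{j=k}^{n-1}\frac{M_j}{j+1}+M_n-M_k=M_n\Bigl\{\log\frac nk+O(z/\sqrt k)\Bigr\}.
\]
The tail function of $\GPD(\theta M_n,M_n)$ is $\exp(-T_{\theta,0}(x)/M_n)$. At $x_{k+1}$ it equals $k/n+O(z\sqrt k/n)$, while the empirical tail function equals $k/n$. Monotonicity extends the bound between these points. Above $x_{k_0+1}$, both tail functions are $O(z^2/n)=O(z/\sqrt n)$.

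For the last claim, $z_n/a_n\to1$ by Corollary~\ref{c:band}, so $z_n<2(\log\log n)^{1/2}$ for large $n$. Also $\sup|F_n-F|=O_P(n^{-1/2})$ uniformly in $F$. The triangle inequality completes the proof.
\end{proof}

\subsection{Choice of the threshold}

For $2\le K<n$, let $S^{(K)}$ be the statistic $S_K$ computed from the $K$ excesses over $x_{K+1}$. Select the largest $K$ with $S^{(K)}\le z_n$. Such a $K$ exists because $S^{(2)}=0$. This is a rule of Lepski type, like the one studied for the Hill estimator in \cite{BT}. It needs no correction for multiple testing.

\begin{cor}
Let $F$ be continuous, and suppose that $F_u$ is a GPD for some unknown $u$. For every $n$, with probability at least $1-\alpha$, we have $S^{(K)}\le z_n$ simultaneously for all $K$ with $x_{K+1}>u$.
\end{cor}

\begin{proof}
Let $F_u=\GPD(\xi,\psi)$ and $x_{K+1}>u$. Take $\theta=\xi/(\psi+\xi(x_{K+1}-u))$. The values $T_{\theta,0}(x_j-x_{K+1})$ are then proportional to $E_j-E_{K+1}$, where $E_j=-\log\Fb(x_j)$ is an ordered exponential sample. Each such $S^{(K)}$ is therefore at most the single statistic $S_n^0$ of that sample.
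\end{proof}

Conversely, whatever the distribution of the sample, Theorem~\ref{t:power} places the empirical distribution of the $K$ selected excesses within $C_0(z_n+1)/\sqrt K$ of a GPD.

\section{The transformation used for the Danish fire losses}\label{s:ex}

In \cite{CP}, the Danish fire insurance losses are transformed with $\lambda=-1$ and the maximum likelihood estimate $\hat\theta_{\mathrm{ML}}$, and the fitted index is $1/2$. We do not reanalyse the data. We compute the effect of this estimation for a $\GPD(1/2,1)$ sample.

Here $\eta=-1/2$, and
\[
\phi_\eta(u)=\frac{9u-9\sqrt u+3/2}{\sqrt2},\qquad \sigma_\eta^2=\frac9{40},\qquad \kappa=-\frac3{5\sqrt2}.
\]
In the parametrization $(\theta,\xi)$, with $u=\Gb(x)$, the score for $\theta$ is $6\sqrt u-4$ and the score for $\xi$ is proportional to $1+\log u$. Likelihood theory is regular for $\xi>-1/2$ \cite{Smith}, so $\hat\theta_{\mathrm{ML}}$ has influence function
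\[
\zeta(u)=27\sqrt u-6\log u-24,\qquad\text{with}\quad \int_0^1\zeta^2=\frac92,\quad\int_0^1\phi_\eta\zeta=\frac6{5\sqrt2}.
\]
Theorem~\ref{t:main} gives
\[
cv_{-1}(0;\hat\theta_{\mathrm{ML}})=cv_{-1}(0;\theta_0)+\kappa(\hat\theta_{\mathrm{ML}}-\theta_0)+o_P(n^{-1/2}).
\]
The asymptotic variance of $\sqrt n\{cv_{-1}(0;\hat\theta_{\mathrm{ML}})-c_\eta\}$ is therefore
\[
\int_0^1(\phi_\eta+\kappa\zeta)^2=\frac9{40}-\frac{18}{25}+\frac{81}{100}=\frac{63}{200}=1.4\,\sigma_\eta^2 .
\]
At the lowest threshold, nominal $90\%$ limits about the true value $c_\eta$ that treat the transformation as known have asymptotic coverage of about $84\%$.

\begin{thebibliography}{99}

\bibitem{ALT} H. Albrecher, S. A. Ladoucette and J. L. Teugels, Asymptotics of the sample coefficient of variation and the sample dispersion, \emph{J. Statist. Plann. Inference} 140 (2010).

\bibitem{AKP} M. Arendarczyk, T. J. Kozubowski and A. K. Panorska, A computational approach to confidence intervals and testing for generalized Pareto index using the Greenwood statistic, \emph{REVSTAT} 21 (2023).

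\bibitem{BYZ} B. Bader, J. Yan and X. Zhang, Automated threshold selection for extreme value analysis via goodness-of-fit tests with application to batched return level mapping, arXiv:1604.02024.

\bibitem{BD} L. R. Belzile and A. C. Davison, Choosing the threshold in extreme value analysis, arXiv:2606.28540.

\bibitem{BR} P. J. Bickel and M. Rosenblatt, On some global measures of the deviations of density function estimates, \emph{Ann. Statist.} 1 (1973).

\bibitem{BT} S. Boucheron and M. Thomas, Tail index estimation, concentration and adaptivity, \emph{Electron. J. Stat.} 9 (2015).

\bibitem{CDL} J. del Castillo, J. Daoudi and R. Lockhart, Methods to distinguish between polynomial and exponential tails, \emph{Scand. J. Stat.} 41 (2014); arXiv:1112.0514.

\bibitem{CP} J. del Castillo and M. Padilla, Modelling extreme values by the residual coefficient of variation, \emph{SORT} 40 (2016); arXiv:1510.00179.

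\bibitem{CM} S. Cs\"org\H o and D. M. Mason, Simple estimators of the endpoint of a distribution, in \emph{Extreme Value Theory}, Lecture Notes in Statistics 51, Springer, 1989.

\bibitem{DE} D. A. Darling and P. Erd\H os, A limit theorem for the maximum of normalized sums of independent random variables, \emph{Duke Math. J.} 23 (1956).

\bibitem{DEH} A. L. M. Dekkers, J. H. J. Einmahl and L. de Haan, A moment estimator for the index of an extreme-value distribution, \emph{Ann. Statist.} 17 (1989).

\bibitem{Drees} H. Drees, On smooth statistical tail functionals, \emph{Scand. J. Statist.} 25 (1998).

\bibitem{Durbin} J. Durbin, Weak convergence of the sample distribution function when parameters are estimated, \emph{Ann. Statist.} 1 (1973).

\bibitem{EKM} P. Embrechts, C. Kl\"uppelberg and T. Mikosch, \emph{Modelling Extremal Events for Insurance and Finance}, Springer, 1997.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's, and the sample DF, I and II, \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975) and 34 (1976).

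\bibitem{MOP} A. W. Marshall, I. Olkin and F. Proschan, Monotonicity of ratios of means and other applications of majorization, in \emph{Inequalities}, Academic Press, 1967.

\bibitem{MH} S. M\"uller and J. H\"usler, Iterative estimation of the extreme value index, \emph{Methodol. Comput. Appl. Probab.} 7 (2005).

\bibitem{P69} J. Pickands, Upcrossing probabilities for stationary Gaussian processes, \emph{Trans. Amer. Math. Soc.} 145 (1969).

\bibitem{P75} J. Pickands, Statistical inference using extreme order statistics, \emph{Ann. Statist.} 3 (1975).

\bibitem{RS} S. Resnick and C. St\u aric\u a, Smoothing the moment estimator of the extreme value parameter, \emph{Extremes} 1 (1999).

\bibitem{RW} D. S. Robson and J. H. Whitlock, Estimation of a truncation point, \emph{Biometrika} 51 (1964).

\bibitem{Smith} R. L. Smith, Maximum likelihood estimation in a class of nonregular cases, \emph{Biometrika} 72 (1985).

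\bibitem{Zhang} J. Zhang, Likelihood moment estimation for the generalized Pareto distribution, \emph{Aust. N. Z. J. Stat.} 49 (2007).

\end{thebibliography}

\end{document}
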